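# Viable Brownian Motion with a Thin Boundary Layer: Chaos from Dimension Ten for the tanh Weight, and the Cost of Avoiding It

Claude

*Autonomous unpublished manuscript*

## Abstract

A stochastic differential equation (SDE) can be confined to a compact polyhedron by multiplying its noise by a weight that vanishes on the boundary. The Weighted Sums Parameterization (WSP) of Lu, Liu, Nock and Yacoby does this with a tanh weight, partly to make models more stable. We determine how far stability extends for the simplest input: unit noise, with the stationary drift for the uniform law. Our results hold on every full-dimensional compact polyhedron in $\mathbb R^D$, once the weight's boundary layer is thin enough. (1) With the tanh weight, the top Lyapunov exponent is negative if $D\le9$ and positive if $D\ge10$. From dimension ten on, the derivative with respect to the initial state therefore grows exponentially, almost surely. (2) In a class of smooth concave replacements for tanh, avoiding a positive exponent requires steepness at least $e^{D/2-O(\sqrt D)}$. (3) An explicit replacement of steepness at most $e^{D/2}$ has a negative exponent, so the constant $1/2$ is sharp.

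## 1 Introduction and Related Work

Latent SDEs are often fitted by differentiating through sample paths, and their states must often stay in a compact polyhedron. Lu et al. (2025) enforce this constraint, called *viability*, with WSP. They report better optimization on clinical time series, and they propose high-dimensional applications such as diffusion models. Their theorems establish viability and stationarity but do not address derivatives of paths. This leaves two questions.

**Question 1: Can confinement itself make an SDE chaotic?** Two Brownian motions driven by the same noise stay at a constant distance. If they are reflected in a convex set, their distance cannot increase (Tanaka, 1979). Any exponential separation of WSP-confined Brownian motions is thus caused by the parameterization.

**Question 2: How much can a different weight help?** The tanh in WSP is one choice among many, so a defect of tanh might have a cheap repair.

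**Insight: The boundary layer trades one normal direction for $D-1$ tangential ones.** Two nearby paths at different depths in the layer receive noise of different amplitudes. Their normal separation is damped, but it first produces separation in every tangential direction. The damping does not depend on $D$, whereas the production grows with $D$. For tanh, the balance can be computed exactly.

**Existing results on derivatives of confined flows.** For normally reflected Brownian motion in a polyhedron, hitting a facet projects the derivative onto that facet (Andres, 2009; Lipshutz and Ramanan, 2019). Burdzy et al. (2006) derive a Lyapunov exponent for smooth planar domains, and Arnaudon and Li (2017) linearize approximations of reflection by drifts. In these works the noise does not vanish at the boundary. The closest precedent for our threshold is the theory of isotropic Brownian flows, whose top exponent is positive in dimension five and above (Le Jan, 1985; Baxendale and Harris, 1986). We rely on the same transverse Itô effect, but in those flows symmetry determines the law of the tangent direction. Bedrossian et al. (2022) prove positivity without such symmetry for weakly damped, weakly forced systems. To our knowledge, the sign was not known for SDEs confined to polyhedra by a scalar weight.

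**Contributions.** We study the stationary WSP dynamics with unit noise and uniform target, as the scale $\beta$ of the weight tends to infinity with everything else fixed. **(1)** For $D\ge3$, we reduce the exponent on any polyhedron to a problem on the unit square (Theorem 1). **(2)** We prove that the tanh weight is chaotic exactly when $D\ge10$ (Theorem 2). **(3)** Within the class of Definition 1, we prove that the least steepness that avoids chaos is $e^{D/2+O(\sqrt D)}$ (Theorem 3).

**Scope.** We treat the weight that Lu et al. propose for general polyhedra. Their real-data experiments use a coordinate-wise weight on a cube and a different drift, and our results do not contradict those experiments. We give no explicit threshold for $\beta$.

**Notation.** The set $K\subset\mathbb R^D$ is a compact polyhedron with nonempty interior. Its facets have inward unit normals $n_k$ and affine distance functions $d_k$. A *ridge* is a face of codimension two. The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ never depend on $\beta$.

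## 2 Challenges with Determining the Sign of the Exponent

**Definition 1.** A *profile* is the solution of $\varphi'=P(1-\varphi^2)$, $\varphi(0)=0$, where $P\in C^\infty[0,1]$, $P(0)=0$ and $P'>0$. Given a function $\gamma$ that is smooth near $K$, the corresponding *weight* is
$$w=\varphi(\Phi),\qquad \Phi=\beta e^{\gamma}\prod_kd_k .$$

Every profile is concave on $[0,\infty)$ and increases to $1$ exponentially fast. For any fixed $\alpha>0$, the WSP weight is the case
$$P(\sigma)=\sigma,\qquad \varphi=\tanh,\qquad e^\gamma=\prod_k\frac{e^{-d_k}}{\sum_{k'}e^{-d_{k'}}}\cdot\frac{\tanh(\alpha d_k)}{d_k}.$$

With unit noise and uniform target, the stationary construction of Lu et al. gives the Itô SDE
$$dz_t=h(z_t)\,dt+w(z_t)\,dB_t,\qquad h=w\nabla w. \tag{1}$$
By their results, solutions started in the interior never reach $\partial K$, and the uniform law is stationary. This law is ergodic, since the noise is nondegenerate in the interior. For uniform $z_0$, the subadditive ergodic theorem gives a deterministic limit
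$$\lambda_\beta=\lim_{t\to\infty}t^{-1}\log\|\nabla_{z_0}z_t\|,$$
almost surely and in mean (see Arnold, 1998). We call (1) *chaotic* if $\lambda_\beta>0$.

A tangent vector follows $dJ=(\nabla h)J\,dt+\langle\nabla w,J\rangle\,dB$. Let $L$ be the generator of $(z,J)$, and put $v=J/|J|$. The Furstenberg–Khasminskii formula reads
$$\lambda_\beta=\int L\log|J|\,d\nu,\qquad L\log|J|=w\,\nabla^2w(v,v)+\tfrac D2\langle\nabla w,v\rangle^2. \tag{2}$$
Here $\nu$ is a stationary law of $(z,v)$ with uniform $z$-marginal. To obtain it, start from uniform $(z_0,v_0)$ and take a limit of time-averaged laws. It gives the top exponent because $\mathbb E\log|Mv_0|=\log\|M\|+O(1)$ uniformly over invertible matrices $M$.

**Challenge 1: The tangent direction.** The two terms in (2) compete in the boundary layer, where each can be of order $\beta^2$. Their balance depends on $\nu$, which is not explicit.

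**Challenge 2: Ridges.** The level sets of $w$ bend sharply near a ridge. The volume of the bend times the size of (2) is of order one, so small volume alone does not make it negligible. We show that, for $D\ge3$, tangent vectors in the bend are asymptotically parallel to the ridge.

## 3 The Critical Dimension on Compact Polyhedra

**The layer process.** Near a facet with normal $n$, use the variables
$$\sigma=1-w^2,\qquad x=\langle n,J\rangle/w,\qquad y=J-\langle n,J\rangle n .$$
Up to a time change and errors bounded in Appendix A, their generator is
$$\mathcal L=\mathcal A-P'x\,\partial_x+\tfrac12Px^2\Delta_y,\qquad 
\mathcal A=2(1-\sigma)P\,\partial_\sigma^2+\big(2(1-\sigma)P'-3P\big)\partial_\sigma,$$
where $P=P(\sigma)$. Define
$$N=(1+\sigma)x^2,\quad T=|y|^2,\quad Z=N+T,\quad s=\frac NZ,\quad q=\frac{Px^2}Z=\frac{Ps}{1+\sigma}.$$
The integrands in the next theorem extend to continuous functions of $(\sigma,s)\in[0,1]^2$. The proof is in Appendix B.

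**Theorem 1.** **Suppose** that $D\ge3$, and fix $K$, $\gamma$ and a profile. **Then** every sequence $\beta\to\infty$ has a subsequence for which there is a finite measure $\mu$ on $[0,1]^2$ satisfying:

**(a)** $\lambda_\beta\to\frac12\int s^{-1}\mathcal L\log Z\,d\mu$;

**(b)** $\int s^{-1}\mathcal LF\,d\mu=0$ for every smooth $F(\sigma,s)$ that vanishes when $\sigma s=0$;

**(c)** $\int q\,d\mu>0$.

The geometry of $K$ enters only through $\mu$.

**The tanh weight.** When $P=\sigma$, we have $\mathcal LN=-7\sigma x^2$ and $\mathcal LT=(D-1)\sigma x^2$. The Itô correction for $\log Z$ is $-2q(1-2q)$, so
$$\mathcal L\log Z=q\,(D-10+4q). \tag{3}$$
This gives chaos for $D\ge10$. The right side changes sign when $D=9$, and we settle that case with an explicit corrector (Appendix C).

**Theorem 2.** **Suppose** that $\varphi=\tanh$, and fix any $K$ and $\gamma$. **Then**, as $\beta\to\infty$:

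**(a)** if $D\le2$, then $\lambda_\beta\to-\infty$;

**(b)** if $3\le D\le9$, then $\lambda_\beta$ stays bounded and $\limsup\lambda_\beta<0$;

**(c)** if $D\ge10$, then $\lambda_\beta$ stays bounded and $\liminf\lambda_\beta>0$.

For example, on the probability simplex and for large $\beta$, these dynamics are chaotic exactly when there are at least eleven categories.

## 4 Parameterization of Non-Chaotic Weights

Multiplying $P$ by a constant only rescales $\beta$, so we compare profiles by a scale-free quantity.

**Definition 2.** The *steepness* of a profile is $\Lambda=P(1)\big/\inf_{0<\sigma\le1}\big(P(\sigma)/\sigma\big)$.

Equivalently, scale the profile so that it just satisfies $\varphi'\ge1-\varphi^2$, meaning that it saturates at least as fast as tanh. Then $\Lambda=\varphi'(0)$ is its Lipschitz constant. For tanh, $\Lambda=1$.

**Theorem 3.** Fix any $K$ and $\gamma$.

**(a) Suppose** that $D\ge20$ and that the profile satisfies
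$$\log(2D\Lambda)<\tfrac12\big(\sqrt{D-4}-4\big)^2 .$$
**Then** $\liminf_{\beta\to\infty}\lambda_\beta>0$.

**(b) Suppose** that $D\ge3$ and $P(\sigma)=(e^{c\sigma}-1)/c$, with $c=(D-1)/2$. **Then** $\Lambda\le e^{D/2}$ and $\limsup_{\beta\to\infty}\lambda_\beta<0$.

The proof is in Appendix D. Thus every fixed profile becomes chaotic in high enough dimension. The best profile of steepness at most $\Lambda$ postpones chaos to dimension $(2+o(1))\log\Lambda$.

## 5 Discussion and Future Work

**Matrix-Valued Weights.** Viability alone does not force chaos. On a cube, the coordinate-wise weight gives independent one-dimensional copies of (1), whose exponents are negative. By Theorem 2, the scalar weight on the same cube is chaotic for $D\ge10$ and large $\beta$. Weights that damp only the normal noise are therefore natural candidates for general polyhedra.

**Other Targets and Finite $\beta$.** A strongly log-concave target adds contraction in the interior, which competes with the effect found here. We have not analyzed this competition, nor the rate of convergence in $\beta$.

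## References

S. Andres. Pathwise differentiability for SDEs in a convex polyhedron with oblique reflection. *Ann. Inst. H. Poincaré Probab. Statist.* 45, 2009.

M. Arnaudon and X.-M. Li. Reflected Brownian motion: selection, approximation and linearization. *Electron. J. Probab.* 22, 2017.

L. Arnold. *Random Dynamical Systems.* Springer, 1998.

P. Baxendale and T. E. Harris. Isotropic stochastic flows. *Ann. Probab.* 14, 1986.

J. Bedrossian, A. Blumenthal and S. Punshon-Smith. A regularity method for lower bounds on the Lyapunov exponent for stochastic differential equations. *Invent. Math.* 227, 2022.

K. Burdzy, Z.-Q. Chen and P. Jones. Synchronous couplings of reflected Brownian motions in smooth domains. *Illinois J. Math.* 50, 2006.

A. J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards* 49, 1952.

Y. Le Jan. On isotropic Brownian motions. *Z. Wahrsch. Verw. Gebiete* 70, 1985.

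D. Lipshutz and K. Ramanan. Pathwise differentiability of reflected diffusions in convex polyhedral domains. *Ann. Inst. H. Poincaré Probab. Statist.* 55, 2019.

M. Lu, Y.-J. Liu, M. K. Nock and Y. Yacoby. Neural stochastic differential equations on compact state spaces: theory, methods, and application to suicide risk modeling. arXiv:2508.17090, 2025.

H. Tanaka. Stochastic differential equations with reflecting boundary condition in convex regions. *Hiroshima Math. J.* 9, 1979.

## Appendix A Estimates near a Single Facet

Write Itô's formula as $df=Lf\,dt+\langle\mathcal Nf,dB\rangle$. From now on, scale $\nu$ so that its $z$-marginal is Lebesgue measure on $K$. We have
$$\int Lf\,d\nu=0 \tag{4}$$
whenever $f(z,v)$ is $C^2$ over the interior, $Lf$ is integrable and $\mathcal Nf$ is bounded. Indeed, the values of $f$ at times $0$ and $1$ have the same law and an integrable difference, which therefore has mean zero. The bounds below verify these conditions in each use.

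### A.1 Setup

Suppose that $\Phi=a\ell$ on an open set, where $a>0$ and $\ell$ is affine with unit gradient $n$. Let $A$ be a symmetric matrix with $An=n$ and $0\prec A\preceq I$. Let $\rho(z)>0$ satisfy
$$|A^{-1}\nabla a|\lesssim a/\rho,\qquad \|(\nabla^2a)A^{-1}\|\lesssim a/\rho^2. \tag{5}$$
A *cutoff* is a function $\zeta=\xi^2$ on $K$, supported in this set, with $\xi\ge0$ and $\xi+\rho|\nabla\xi|+\rho^2\|\nabla^2\xi\|\lesssim1$. In every use, $a$ and $1/\rho$ are bounded on its support for fixed $\beta$.

Put $A_\perp=A-nn^\top$, $Y=AJ$ and $y=A_\perp J$. Define $\sigma,x,N,T,Z,s,q$ as in Section 3 with this $y$, and replace $\Delta_y$ in $\mathcal L$ by $\operatorname{tr}(A_\perp^2\nabla_y^2)$. Section 3 is the case $A=I$.

Let $\Gamma(F,G)=\mathcal L(FG)-F\mathcal LG-G\mathcal LF$, $\Gamma(F)=\Gamma(F,F)$ and $m=\operatorname{tr}A_\perp^2$. Then
$$\begin{gathered}\mathcal LN=-(3P+4\sigma P')x^2,\qquad \mathcal LT=mPx^2,\\ \Gamma(N)=4(1-\sigma)Px^4,\qquad\Gamma(T)=4Px^2|A_\perp y|^2,\qquad\Gamma(N,T)=0.\end{gathered} \tag{6}$$
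Since $P\asymp\sigma$, it follows that
$$\mathcal L\log Z=O(q),\qquad \mathcal L\log Z\le(m-3)q,\qquad \mathcal Ls^j=O(qs^{j-1})\quad(j=1,2). \tag{7}$$

A *test function* is a smooth $F(\sigma,x,y)$ on $[0,1]\times\{(x,y)\ne0\}$ with three properties. It is even in $x$, it is independent of $\sigma$ on $\{x=0\}$, and scaling $(x,y)$ changes it only by an additive constant. Its *interior value* is $F_0(J)=F(0,\langle n,J\rangle,y)$. For example, $\log Z$ has interior value $\log|Y|^2$.

Finally, set
$$\omega=a^2w^2P,\qquad Q(\zeta)=\int\zeta\omega q\,d\nu,\qquad \varepsilon^2=\int_{\operatorname{supp}\zeta}\sigma^{1/2}w^{-1/2}\rho^{-2}\,dz .$$

**Lemma 1.** Let $\zeta$ be a cutoff with $\varepsilon\lesssim1$, and write $Q=Q(\zeta)$. Then:

**(a)** $\int\zeta\omega s\,d\nu\lesssim Q+1$;

**(b)** $\int\zeta LF_0\,d\nu=\int\zeta\omega\mathcal LF\,d\nu+O(\varepsilon(Q+1))$ for each test function $F$;

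**(c)** $\int w^2s^j\Delta\zeta\,d\nu\lesssim\int\zeta\omega qs^{j-1}\,d\nu+\varepsilon(Q+1)$ for $j=1,2$.

The constants are uniform in $A$.

### A.2 Proof of Lemma 1

**The SDE in layer variables.** With $\theta=\nabla\log a$, we have $\nabla w=P(an+\Phi\theta)$ and
$$\nabla^2w=-2wPP'a^2nn^\top+Pa(1-2wP'\Phi)(n\theta^\top+\theta n^\top)+P\Phi\Big(\frac{\nabla^2a}a-2wP'\Phi\,\theta\theta^\top\Big).$$
Itô's formula gives the exact equations
$$\begin{aligned}
d\sigma&=-(3w^2|\nabla w|^2+w^3\Delta w)\,dt-2w^2\langle\nabla w,dB\rangle,\\
dx&=\big(\nabla^2w(n,J)-\tfrac12wx\,\Delta w\big)dt+w^{-1}\big\langle\langle\nabla w,J\rangle n-wx\nabla w,\,dB\big\rangle,\\
dy&=A_\perp(w\nabla^2w+\nabla w\nabla w^\top)J\,dt+\langle\nabla w,J\rangle A_\perp dB.
\end{aligned}$$
Put $E=\sigma^{3/4}$. Because $\sigma$ decays exponentially in $\Phi$, we have $P(1+\Phi)^2\lesssim E$ and $P\Phi\lesssim wE$. By homogeneity we may evaluate coefficients at $Z=1$, where $w/\sqrt2\le|Y|\le1$ and $|x|\asymp\sqrt s$. Using (5), $J=A^{-1}Y$ and $A_\perp n=0$, we get
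$$\begin{aligned}
d\sigma&=\big[\omega\mathcal A\sigma+O(Ea/\rho+E/\rho^2)\big]dt+\langle-2w^2Pa\,n+O(E/\rho),dB\rangle,\\
dx&=\big[-\omega P'x+O(Ea/\rho+E/\rho^2)\big]dt+\langle O(E/\rho),dB\rangle,\\
dy&=O(Ea\sqrt s/\rho+E/\rho^2)\,dt+\big[wPax+O(E/\rho)\big]A_\perp dB.
\end{aligned}$$
For a test function, $F_\sigma,F_{\sigma\sigma},F_{\sigma y}$ are $O(s)$, and $F_x,F_{x\sigma},F_{xy}$ are $O(\sqrt s)$. The other derivatives of order one or two are bounded. Hence
$$LF=\omega\mathcal LF+O(Ea\sqrt s/\rho+E/\rho^2),\qquad|\mathcal NF|\lesssim E(a\sqrt s+1/\rho). \tag{8}$$
The second bound also holds for $F_0$, since $|\mathcal NF_0|\lesssim|\langle\nabla w,J\rangle|/|Y|$.

**Inserting the cutoff.** Put
$$M=\int\zeta a^2\sigma\sqrt w\,s\,d\nu,\qquad \mathcal E=\xi Ea\sqrt s/\rho+\mathbf 1_{\operatorname{supp}\zeta}\,E/\rho^2 .$$
Cauchy–Schwarz gives $\int\mathcal E\,d\nu\le\varepsilon\sqrt M+\varepsilon^2$. For a function $G(z,v)$,
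$$L(\zeta G)=\zeta LG+\tfrac12w^2G\Delta\zeta+w\langle\nabla\zeta,\,G\nabla w+\mathcal NG\rangle. \tag{9}$$
The last term is $O(\mathcal E)$ if $w|G|\lesssim s$ and $G$ obeys the second bound in (8). The middle term is $O(\mathcal E)$ if $w|G|\lesssim\sigma$.

**Proof of (a).** Take $G=\Psi(w)s$, where $\Psi=\sqrt w-w^2$. This $G$ meets all three conditions. Up to an error $O(Ea/\rho+E/\rho^2)$,
$$L\Psi(w)=a^2P\Big[P\big(\tfrac38\sqrt w-3w^2\big)+P'\big(2w^4-\tfrac12w^{5/2}\big)\Big].$$
The bracket divided by $\sqrt w$ is continuous for $w\in[0,1]$ and positive at both ends. So the bracket is at least $c\sqrt w-C\sigma w^2$, for some $c,C>0$.

The other terms of $\zeta LG$ are $\zeta\Psi Ls$ and $\zeta\langle\mathcal N\Psi,\mathcal Ns\rangle$. Both are $O(\zeta\omega q+\mathcal E)$. For the first, use (7) and (8). For the second, use that $w\Psi'$ is bounded, that $\partial_\sigma s=O(s)$, and that every first derivative of $s$ is $O(\sqrt s)$.

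Now (4) gives $M\lesssim Q+\varepsilon\sqrt M+\varepsilon^2$. Therefore $M\lesssim Q+1$ and $\int\mathcal E\,d\nu\lesssim\varepsilon(Q+1)$. Part (a) follows because $\omega\lesssim a^2\sigma\sqrt w$.

**Proof of (b).** Take $G=F-F_0=F(\sigma,x,y)-F(0,wx,y)$. If $\sigma\le\frac12$ or $s\le\frac12$, the derivative bounds give $|G|\lesssim\sigma s$. Otherwise $|G|\lesssim1+|\log w|$. In both cases $w|G|\lesssim\sigma s$. Apply (4), (8) and (9).

**Proof of (c).** Take $G=s^j$, keep the middle term of (9), and use (7). ∎

### A.3 Subharmonic cutoffs

**Lemma 2.** Let $z^\circ$ be an interior point of a polyhedron, and let $z^\partial$ lie in the relative interior of a facet. On the polyhedron there is a function $\zeta=\xi^2$, with $\xi\in C^2$, such that $\Delta\zeta\ge0$ everywhere and $\Delta\zeta(z^\circ)>0$. Its support can be taken in any neighborhood of the segment $[z^\partial,z^\circ]$.

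*Proof.* Write $z=z^\partial+t(z^\circ-z^\partial)+z'$, with $t\ge0$ and $z'$ parallel to the facet. For small $c>0$, put $f=1+c-t-|z'|^2/c^2$. This function has no critical points, and $\{f\ge0,\ t\ge0\}$ is compact and close to the segment. Take $\zeta=f_+^{2k}$ with $k$ large, and use
$$\Delta\zeta=2kf_+^{2k-2}\big((2k-1)|\nabla f|^2+f\Delta f\big).\qquad∎$$

## Appendix B Proof of Theorem 1

We first localize to balls that meet at most two facets (B.1) and bound the contribution of each ball (B.2). We then show that ridges contribute nothing in the limit (B.3), and construct $\mu$ (B.4). We allow $D=2$ unless stated otherwise, for use in Appendix C.

### B.1 Localization

Let $d_{(3)}(z)$ be the third smallest of the $d_k(z)$. Three distinct facets meet in codimension at least three, or not at all. In the first case, the distance from $z\in K$ to their intersection is at most a constant times the largest of the three $d_k(z)$ (Hoffman, 1952). In the second case, that largest value is bounded below. Hence $\int_Kd_{(3)}^{-2}\,dz<\infty$.

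Take a Whitney cover of $K\cap\{d_{(3)}>0\}$ by balls with centers $z_j\in K$ and radii $r_j=c_0d_{(3)}(z_j)$, where $c_0$ is small. The cover is locally finite and has bounded overlap. Let $\zeta_j=\xi_j^2$ be a subordinate partition of unity, with $i$th derivatives of $\xi_j$ of size $O(r_j^{-i})$. By convexity, a fixed fraction of each ball lies in $K$. Thus
$$\sum_jr_j^{D-2}\lesssim\int_Kd_{(3)}^{-2}\,dz<\infty. \tag{10}$$

At most two facets satisfy $d_k(z_j)\le10r_j$, and for small $c_0$ they are not parallel. Rescale the $j$th ball to the unit ball $\mathbb B$, rescale time by $r_j^{-2}$, and again give $\nu$ Lebesgue marginal. On $5\mathbb B$,
$$\Phi=be^g\ell_1\ell_2,\qquad\|g\|_{C^2}\lesssim1,$$
where $b$ is a $j$-dependent multiple of $\beta$ and the $\ell_i$ are the rescaled distances to those facets. If fewer than two facets qualify, take each missing $\ell_i$ to be affine with value $10$ at the center and unit gradient orthogonal to the other. Constants below are uniform in $j$. By (2),
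$$\lambda_\beta=|K|^{-1}\sum_jr_j^{D-2}\,\mathcal I(\zeta_j),\qquad \mathcal I(\zeta)=\int\zeta L\log|J|\,d\nu, \tag{11}$$
with each term computed in its rescaled ball.

Let $\Pi$ be the orthogonal projection onto the span of $\nabla\ell_1,\nabla\ell_2$, and put $\chi=|\Pi v|^2$. We use
$$A=\Pi+\delta(I-\Pi),\qquad\delta\in\{1,b^{-1/4}\}.$$

For $R\ge1$, choose a partition $\eta_0+\eta_1+\eta_2=1$ as follows. The function $\eta_0$ is a fixed nonincreasing function of $\sqrt b\,|(\ell_1,\ell_2)|/R$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. We call its support the *core*. For $i=1,2$, the function $\eta_i$ is $1-\eta_0$ times an angular factor that is supported in $\{\ell_i\le3\ell_{3-i}\}$ and bounded below on $\{\ell_i\le2\ell_{3-i}\}$. We choose these factors to have smooth square roots.

**Outside the core.** On $\operatorname{supp}\eta_1$, condition (5) holds with $a=be^g\ell_2$ and $\rho=\min(\ell_2,\delta)$. The function $\sigma^{1/2}w^{-1/2}$ of $\Phi$ is decreasing and integrable. Integrating first in $\ell_1$ gives
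$$\varepsilon^2\lesssim\int_{cR/\sqrt b}^{15}\big(\ell_2^{-2}+\delta^{-2}\big)\frac{d\ell_2}{b\ell_2}\lesssim R^{-2}+b^{-1/2}\log b . \tag{12}$$
The same holds for $\eta_2$. Fix $R_0$ and $b_0$ so large that, for $R\ge R_0$ and $b\ge b_0$, the errors $O(\varepsilon Q)$ in B.2 are at most $Q/4$. Write $Q_\delta(\zeta)=Q(\zeta\eta_1)+Q(\zeta\eta_2)$, computed with $R=R_0$.

**Inside the core.** Here constants may depend on $R$. The core has volume $O(1/b)$. On it, $w$ is a function of $(\sqrt b\,\ell_1,\sqrt b\,\ell_2,g)$ with bounded derivatives. Therefore
$$|\langle\nabla w,J\rangle|\lesssim\sqrt b\,|\Pi J|+|J|,\qquad|(\nabla h)J|\lesssim b|\Pi J|+\sqrt b\,|J|.$$
For both values of $\delta$, this yields
$$|L\chi|+\big|L\log|Y|\big|\lesssim b,\qquad\big|\mathcal N\log|Y|\big|\lesssim\sqrt b,\qquad\big|L\log|J|\big|\lesssim b\sqrt\chi+\sqrt b . \tag{13}$$

### B.2 Proof that each ball makes a bounded contribution

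Let $D\ge3$, $\delta=1$ and $b\ge b_0$. The test function $X=(N+|\Pi y|^2)/Z$ has interior value $\chi$. The vector $\Pi y$ is one-dimensional, so the numerator has $\mathcal L$-drift at most $-2Px^2$.

The rest of $Z$ is $T'=|(I-\Pi)y|^2$. It has drift $(D-2)Px^2$, satisfies $\Gamma(T')=4Px^2T'$, and has no covariation with the numerator. Since $X$ is concave in the numerator,
$$\mathcal LX\le q\big[-2(1-X)-(D-2)X+4X(1-X)\big]\le q(-2+5X-4X^2)\le-\tfrac7{16}q .$$

Take a fixed cutoff $\zeta$ equal to $1$ on $4\mathbb B$ and supported in $5\mathbb B$. Applying (4) to $\zeta\chi$ gives
$$\Big|\int\zeta L\chi\,d\nu\Big|\lesssim1+\int|\nabla w|\,dz\lesssim1 .$$
The last step uses $|\nabla w|\lesssim\sigma b(\ell_1+\ell_2)$ and $\int\sigma b\ell_{3-i}\,d\ell_i\lesssim1$. Lemma 1(b) and (13) now give $Q_1(\zeta)\lesssim1$. Applying them again to $\log Z$, we obtain
$$Q_1(\zeta)+|\mathcal I(\zeta)|\lesssim1\quad\text{for all cutoffs supported in }4\mathbb B\qquad(D\ge3). \tag{14}$$
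For $b\le b_0$, the bound $|\mathcal I(\zeta_j)|\lesssim1$ is immediate from (2).

We need one more inequality. We have $m=1+\delta^2(D-2)\le2$ if $D=2$, and also if $\delta=b^{-1/4}$ and $b$ is large. In these cases (7), Lemma 1(b) and (13) give
$$\int\zeta L\log|Y|^2\,d\nu\le-\tfrac12Q_\delta(\zeta)+O(1). \tag{15}$$

### B.3 Proof that the core is negligible

**Lemma 3.** If $D\ge3$, then $\int\zeta_j\eta_0L\log|J|\,d\nu\to0$ as $b\to\infty$, for each fixed $j$ and $R$.

*Proof.* We may assume that the flat $\{\ell_1=\ell_2=0\}$ meets $\overline{\mathbb B}$, since otherwise the core eventually misses $\mathbb B$. Write $z=(u,\tau)$, with $\tau$ on this flat and $u$ in the planar wedge $W=\{\ell_1,\ell_2>0\}$ orthogonal to it. Let $\kappa(\tau)$ be a squared bump, equal to $1$ on $2\mathbb B$ and supported in $3\mathbb B$. Define
$$\zeta_*=\kappa(\tau)\,\vartheta(\log|u|/\log b)^2,$$
where $\vartheta\ge0$ is smooth, equals $1$ on $(-\infty,-\frac14]$ and vanishes on $[-\frac18,\infty)$.

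**A lower bound from every scale.** This step also holds for $D=2$. Apply Lemma 2 in $W$ to each side, with a common point $z^\circ$ on the bisector. We get functions $\zeta^{(i)}$, supported in $\{\ell_i\le2\ell_{3-i}\}$ away from the origin, with $\Delta\zeta^{(i)}\gtrsim1$ on a common small disc $U$.

For dyadic $R$, apply Lemma 1(c) with exponent one to $\kappa(\tau)\zeta^{(i)}(\sqrt b\,u/R)$. As in (12), $\varepsilon\lesssim1/R+o(1)$. The $\tau$-Laplacian contributes $O(R^2/b)$. On $RU/\sqrt b$ we have $w\gtrsim1$. Moreover, $s\ge\langle n,Y\rangle^2/|Y|^2$, so the values of $s$ for the two facets sum to at least $c|\Pi Y|^2/|Y|^2$.

Sum over dyadic $R\in[R_1,R_2]$, where $R_1$ is a large constant. For large $b$, the cutoffs for facet $i$ sum to $O(\zeta_*\eta_i)$. Hence, for each fixed $R_2$ and all large $b$,
$$\sum_{R}\frac b{R^2}\int_{u\in RU/\sqrt b}\kappa\,\frac{|\Pi Y|^2}{|Y|^2}\,d\nu\lesssim Q_\delta(\zeta_*)+1, \tag{16}$$
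with a constant independent of $R_2$.

**An upper bound.** Now let $D\ge3$ and $\delta=b^{-1/4}$. Put $f=\log(|Y|^2/|J|^2)$, so that $|f|\lesssim\log b$. By (4),
$$\int\zeta_*Lf\,d\nu=-\int fL\zeta_*\,d\nu-\int w\langle\nabla\zeta_*,\mathcal Nf\rangle\,d\nu .$$
We show that both terms on the right are $O(1)$, using $\int\sigma\Phi\,dz\lesssim b^{-1}\log b$.

For the first term, $|\Delta_u\zeta_*|\lesssim|u|^{-2}(\log b)^{-2}$ on $b^{-1/4}\le|u|\le b^{-1/8}$, and it vanishes elsewhere. Also $\int|\Delta_\tau\zeta_*|\,dz\lesssim b^{-1/4}$. Since $\nabla_u\zeta_*$ is radial, and $\langle u,\nabla_u\log\Phi\rangle$ and $\nabla_\tau\log\Phi$ are bounded, we have $|\langle\nabla w,\nabla\zeta_*\rangle|\lesssim\sqrt b\,\sigma\Phi$. Thus $\int|L\zeta_*|\,dz\lesssim1/\log b$.

For the second term, $|\mathcal Nf|\lesssim\sigma b|u|+\sigma\Phi/\delta$. The function $\sigma b|u|$ has bounded integral over each arc $|u|=r$, and $\int\sup_{|u|=r}|\nabla\zeta_*|\,dr\lesssim1$. The part $\sigma\Phi/\delta$ contributes $O(b^{-1/2}\log b)$.

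With (14), this gives $\int\zeta_*L\log|Y|^2\,d\nu=O(1)$. By (15), $Q_\delta(\zeta_*)\lesssim1$.

**Comparing the scales.** Define
$$\psi=1+\frac f{\log\delta^{-2}}=\frac{\log\big(1+\chi(\delta^{-2}-1)\big)}{\log\delta^{-2}} .$$
For large $b$,
$$\chi\le\psi\le\min(1,\chi/\delta^2)\le2|\Pi Y|^2/|Y|^2 .$$
Let $p_b(u,\tau)\in[0,1]$ be the conditional $\nu$-mean of $\psi$ given $z=(u/\sqrt b,\tau)$, and let $p$ be any weak-* limit point.

Apply (4) to $\psi\cdot\phi(\sqrt b\,u,\tau)$, with $\phi$ smooth and compactly supported in the interior. By (13), $L\psi=O(b/\log b)$ and $\mathcal N\psi=O(\sqrt b/\log b)$ on its support. In the limit, for almost every $\tau$,
$$\operatorname{div}_u(w_\infty^2\nabla_up)=0\quad\text{in }W,\qquad w_\infty=\varphi\big(e^{g(0,\tau)}\ell_1\ell_2\big).$$
By elliptic regularity, $p$ is smooth in $u$. Testing against $\phi^2p$ gives
$$\int\phi^2w_\infty^2|\nabla_up|^2\,du\le4\int w_\infty^2|\nabla\phi|^2\,du .$$
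Cutting off at distance $t$ from $\partial W$ costs $O(t)$ on bounded sets, because $w_\infty$ vanishes at least linearly there. A logarithmic cutoff at infinity has arbitrarily small cost, because $W$ is planar. Hence $p$ depends only on $\tau$.

Each summand of (16) therefore has lower limit at least $c\int\kappa p\,d\tau$. The number of summands is arbitrary and their sum is bounded, so $\kappa p=0$. Consequently $b\int_{\text{core}}\kappa\chi\,d\nu\to0$. The last bound in (13) and Cauchy–Schwarz finish the proof. ∎

### B.4 Construction of the measure

Let $D\ge3$ and $\delta=1$. For each $j$, let $R\to\infty$ with $b$ so slowly that $R/\sqrt b\to0$ and Lemma 3 still holds. Then $\varepsilon\to0$ by (12). The functions $\eta_1,\eta_2$ decrease with $R$, so $Q(\zeta_j\eta_i)\lesssim1$ by (14).

For $i=1,2$, push the measure $\zeta_j\eta_i\omega s\,\nu$ forward by $(\sigma,s)$, and add the two images. By Lemma 1(a), the mass is $O(1)$. Along a diagonal subsequence these measures converge to limits $\mu_j$. Put
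$$\mu=|K|^{-1}\sum_jr_j^{D-2}\mu_j,$$
which is finite by (10).

**Proof that $\mu$ satisfies (a).** Lemma 1(b) for $\log Z$ and Lemma 3 give $\mathcal I(\zeta_j)\to\frac12\int s^{-1}\mathcal L\log Z\,d\mu_j$. By (10) and (14), dominated convergence applies in (11).

**Proof that $\mu$ satisfies (b).** Such an $F$ is a test function with $F_0=0$. Apply Lemma 1(b).

**Proof that $\mu$ satisfies (c).** Return to the original coordinates. For each facet $k$, Lemma 2 gives a subharmonic cutoff $\zeta^{(k)}$ whose support avoids the other facets. We may arrange that $\Delta\zeta^{(k)}\gtrsim1$ on a common interior ball $U$. Use $A=I$, $a=\Phi/d_k$ and $\rho=1$. Then $\varepsilon\to0$ by dominated convergence.

The support of $\zeta^{(k)}$ meets finitely many Whitney balls. Close enough to facet $k$, each relevant ball has the rescaled $d_k$ as one of its $\ell_i$, and the corresponding $\eta_i$ eventually equals $1$. Away from the facet, $\omega\to0$ uniformly. Therefore $Q(\zeta^{(k)})$ is bounded, and
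$$\limsup\int\zeta^{(k)}\omega qs\,d\nu\lesssim\int q\,d\mu .$$
Lemma 1(c) with exponent two now gives
$$\int_U\sum_k\langle n_k,v\rangle^4\,d\nu\lesssim\int q\,d\mu+o(1).$$
The normals span $\mathbb R^D$, so the left side is bounded below by a positive constant. ∎

## Appendix C Proof of Theorem 2

**Proof of (a).** For $D=1$, integration by parts in (2) gives $\lambda_\beta=-\frac1{2|K|}\int w'^2\,dz$. This tends to $-\infty$, because $w$ rises from $0$ to $\frac12$ over a vanishing distance.

For $D=2$, the Whitney cover is finite and $\Pi=A=I$. By (15), every $\mathcal I(\zeta_j)$ is bounded above. Choose $j$ with $\zeta_j>0$ at a vertex. Each summand in (16) equals $|U|$, so $Q_1(\zeta_*)\to\infty$. Since $\zeta_*\lesssim\zeta_j$ for large $b$, (15) gives $\mathcal I(\zeta_j)\to-\infty$.

For $D\ge3$, it suffices to find the sign of each subsequential limit in Theorem 1.

**Proof of (c).** If $D\ge10$, then (3) gives $s^{-1}\mathcal L\log Z\ge4q^2$. The integral is positive by Theorem 1(c).

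**Proof of (b).** Put $H=s(1-s)$. We prove
$$\mathcal L(14\log Z-2H+q^2)\le-2qs\qquad\text{and}\qquad\int s^{-1}\mathcal LH\,d\mu\le0. \tag{17}$$
Theorem 1(b) applies to $q^2$. So (17) implies
$$14\int s^{-1}\mathcal L\log Z\,d\mu\le-2\int q\,d\mu<0,$$
as required.

*The pointwise inequality.* On functions of $(\sigma,x,T)$, the generator depends on $D$ only through $(D-1)\sigma x^2\partial_T$. Since
$$Z\,\partial_T(14\log Z-2H+q^2)=14+2s(1-2s)-2q^2>0,$$
it is enough to treat $D=9$.

Put $r=(1-\sigma)/(1+\sigma)\in[0,1]$, so that $2q=s(1-r)$. From (3), (6) and $\mathcal A\log\sigma=-3$, we obtain, for $q>0$,
$$\begin{aligned}
\mathcal Ls&=q\big[-7-s+4s(1-s)(1-r)\big],&\Gamma(s)&=4qs(1-s)\big(s+r(1-s)\big),\\
\mathcal L\log q&=-5+q-4q^2,&\Gamma(\log q)&=4(1-2q)(q+rs/q).
\end{aligned}$$
Use $\mathcal LH=(1-2s)\mathcal Ls-\Gamma(s)$ and $\mathcal Lq^2=2q^2\big(\mathcal L\log q+\Gamma(\log q)\big)$. This gives
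$$\begin{aligned}
\mathcal L(7\log Z-H)&=qs\big[(1-r)(-12s^2+14s-3)-r(9+6s)\big],\\
\mathcal Lq^2&=qs\big[(1-r)(-5+5q-12q^2)+8r(1-2q)\big].
\end{aligned}$$
Both identities extend to $q=0$ by continuity. Twice the first plus the second equals
$$qs\big[(1-r)(28s-24s^2+5q-12q^2-11)-r(10+12s+16q)\big].$$
This is at most $-2qs$, because $28s-24s^2\le\frac{49}6$ and $5q-12q^2\le\frac{25}{48}$.

*The integral inequality.* Let $\vartheta$ be smooth and convex, zero on $(-\infty,0]$, with $\vartheta(1)=1$. Put $\eta=\vartheta(1+t\log\sigma)$ for small $t>0$. Convexity and $\mathcal A\log\sigma=-3$ give $\mathcal A\eta\ge-O(t)$. Also $\eta'=O(t/\sigma)$ and $\Gamma(\sigma,s)=4q(1-\sigma)(1-s)=O(\sigma s)$. Hence
$$s^{-1}\mathcal L(\eta H)\ge\eta\,s^{-1}\mathcal LH-O(t).$$
The left side integrates to zero by Theorem 1(b). As $t\to0$, we have $\eta\to1$ on $\{\sigma>0\}$, while $s^{-1}\mathcal LH=0$ on $\{\sigma=0\}$. Dominated convergence gives the second part of (17). ∎

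## Appendix D Proof of Theorem 3

For $f\in C^\infty[0,1]$ with $f(0)=0$, put $Z_f=T+e^{f(\sigma)}x^2$. The function
$$\log(Z_f/Z)=\log\big(1-s+se^f/(1+\sigma)\big)$$
is smooth and vanishes when $\sigma s=0$. By Theorem 1(b), we may therefore replace $Z$ by $Z_f$ in Theorem 1(a).

### D.1 Proof that the explicit profile is not chaotic

For the profile in (b), $\inf P(\sigma)/\sigma=1$, so $\Lambda=(e^c-1)/c\le e^{D/2}$. Taking $f=0$ and dropping the nonpositive Itô correction gives
$$\mathcal L\log Z_0\le\big((D-1)P-2P'\big)\frac{x^2}{Z_0}=-\frac{2x^2}{Z_0}\le-s .$$
Since $\mu\ne0$, every subsequential limit of $\lambda_\beta$ is negative. ∎

### D.2 Proof of the lower bound on steepness

Rescale $P$ so that $P(\sigma)\ge\sigma$ and $P(1)=\Lambda$. Put $k=D-4\ge16$. Expanding $\mathcal L\log Z_f$, and using $e^fx^2\le Z_f$ and $T\le Z_f$ in the Itô correction, gives
$$\mathcal L\log Z_f\ge\frac{e^fx^2}{Z_f}\Big[\mathcal Af-2P'+(k+1)Pe^{-f}\Big]. \tag{18}$$
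We will make the bracket at least $\frac12Pe^{-f}$. Then $\mathcal L\log Z_f\gtrsim q$, and Theorem 1(c) gives the claim.

**A family of correctors.** Let $d\pi=\sqrt{1-\sigma}\,d\sigma$ and $M=\int_0^12P'\,d\pi$, so that $M\le2\Lambda$. For bounded $V$, define $f_V$ by $f_V(0)=0$ and
$$2(1-\sigma)^{3/2}Pf_V'=\int_0^\sigma(2P'-VP)\,d\pi . \tag{19}$$
Since $\mathcal Af=2(1-\sigma)^{-1/2}\big((1-\sigma)^{3/2}Pf'\big)'$, we have $\mathcal Af_V=2P'-VP$.

If $V$ is smooth and $\int_0^1VP\,d\pi=M$, then $f_V$ is smooth on $[0,1]$. Indeed, the right side of (19) is then a smooth multiple of $\sigma$ near $0$ and of $(1-\sigma)^{3/2}$ near $1$. It remains to find such a $V$ with $V\le(k+\frac12)e^{-f_V}$.

**The extremal source reaches mass $M$.** Solve (19) from $\sigma=0$ with $V=ke^{-f}$. A local solution $f$ exists by Picard iteration, since $P$ is increasing and the resulting kernel is bounded. Put $\sigma_0=k^{-1/2}$ and $\sigma_1=1-2k^{-1/2}$. We claim that $\int_0^\sigma kPe^{-f}\,d\pi$ reaches $M$ at some $\sigma_*\le\sigma_1$.

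Suppose not. Then (19) prevents blow-up, so $f$ exists on $[0,\sigma_1]$. Put $\Theta=(1-\sigma)e^f$. Integration by parts in (19) gives
$$G:=-2(1-\sigma)^{3/2}P\,\frac{\Theta'}\Theta=\int_0^\sigma\frac{P(t)}{\sqrt{1-t}}\Big(\frac{k(1-t)^2}{\Theta(t)}-1\Big)dt\le M\le2\Lambda .$$
We have $\Theta(0)=1$ and $k(1-t)^2\ge4$. As long as $\Theta<2$, the function $G$ is positive, so $\Theta$ decreases. Hence $0<\Theta\le1$ throughout, and $\int|\Theta'|\,d\sigma\le1$. It follows that $G'\ge3\sigma$ and $G(\sigma_0)\ge1/D$. Moreover,
$$\frac{G'}G\,|\Theta'|=\frac12\Big(k-\frac\Theta{(1-\sigma)^2}\Big)\ge\frac12\Big(k-\frac1{(1-\sigma)^2}\Big).$$
By Cauchy–Schwarz and $\sqrt{k-u}\ge\sqrt k-u/\sqrt k$,
$$\log(2D\Lambda)\ge\int_{\sigma_0}^{\sigma_1}\frac{G'}G\,d\sigma\ge\frac12\Big(\int_{\sigma_0}^{\sigma_1}\sqrt{k-(1-\sigma)^{-2}}\,d\sigma\Big)^2\ge\frac12(\sqrt k-4)^2 .$$
This contradicts the hypothesis and proves the claim.

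**Smoothing.** Let $V_0=ke^{-f}\mathbf 1_{[0,\sigma_*]}$, so that $f_{V_0}=f$ on $[0,\sigma_*]$. Approximate $V_0$ in $L^1$ by smooth functions $V\ge0$ supported in a fixed compact subset of $[0,1)$, with
$$\int_0^1VP\,d\pi=M,\qquad V\le(k+\tfrac14)e^{-f_{V_0}} .$$
By (19), $|f_V'-f_{V_0}'|\le\|V-V_0\|_1/\big(2(1-\sigma)^{3/2}\big)$. So $f_V\to f_{V_0}$ uniformly on that compact set, and a close enough approximation satisfies $V\le(k+\frac12)e^{-f_V}$. For $f_V$, the bracket in (18) is then at least $\frac12Pe^{-f_V}$. ∎
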